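# Fair Reinforcement Learning Without Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness gives a principled way to choose one policy for agents with conflicting rewards. Korkmaz (2026) showed that an approximately max-quantile fair policy for $n$ agents can be computed with $O(n)$ calls to a policy optimization oracle. That argument places a no-regret feasibility solver inside two binary searches. In this paper we give a shorter proof with no search, no feasibility test and no appeal to a regret theorem. The quantile targets are totally ordered, so each oracle answer identifies a target that dominates every attainable one. A single loop and a direct product inequality then prove the theorem, with fewer oracle calls. As in the original proof, returns are approximated to within an additive $\epsilon$. We show separately that this tolerance is necessary: without it, any algorithm that mixes the answers of a weighted-sum oracle needs $\Omega(n\log n)$ calls.

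## 1 Introduction

A policy that acts for many people must trade off reward functions whose scales cannot be compared. *Policy aggregation* (Alamdari et al., 2024) handles this by comparing ranks. A policy is $q$-quantile fair if every agent likes it at least as much as a $q$-fraction of some reference set of policies. The goal is to reach the largest possible level $q^*$.

Korkmaz (2026) took the reference set to be the convex hull of the agents' individually optimal returns, and reduced the problem to ordinary policy optimization. The reduction guesses a level $q$ and a welfare $U$, estimates the $q$-quantiles, runs multiplicative weights, tests the result, and revises the guess. This leads to the following question:

*Can the best quantile level be reached without searching for it?*

**Our Results.** It can, and the proof becomes shorter as a result.

**Theorem 1.1** (Informal)**.** *For any MDP with $n$ agents, $n+\lceil 4\epsilon^{-2}\ln n\rceil$ calls to a policy optimization oracle suffice to find a mixed policy that gives every agent its $q^*$-quantile return, up to an additive $\epsilon$.*

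The formal statement is Theorem 4.3. The earlier algorithm, with its searches run to precision $\epsilon$, uses $n+O(\epsilon^{-2}\log n\log(1/\epsilon))$ calls. Its welfare guarantee follows from one more run of our loop (Corollary 4.4).

The form of the error needs comment. Theorem 6.3 of Korkmaz (2026) is worded as $(q-\epsilon)$-quantile fairness, but its proof establishes $J_i(\mu)\ge v_i-\epsilon$, where $v_i$ is an estimated $q$-quantile. We prove this latter guarantee, for every MDP. If no error in the returns is allowed, the $O(n)$ claim is false for the class of algorithms containing both that one and ours (Theorem 5.1). Under a necessary non-degeneracy condition, the correct count is then $\Theta(n\log n)$ at small fixed accuracy (Theorem 5.2).

**Technical Overview.** Write the $q$-quantiles of all agents as a vector $Q(q)$. These vectors increase with $q$ in every coordinate. Suppose the oracle, given weights $w$, returns a policy with return vector $x$. Let $v$ be the highest target with $\langle w,v\rangle\le\langle w,x\rangle$. The optimal target $Q(q^*)$ satisfies this inequality, so $v\ge Q(q^*)$ *in every coordinate*.

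Now multiply each weight $w_i$ by $1+\eta(v_i-x_i)$. The total weight cannot increase. However, an agent who fell short of $Q_i(q^*)$ by more than $2\eta$ on average would acquire exponentially large weight. Hence no agent does.

The complete proof of the main theorem is Section A. It uses no result of Korkmaz (2026), and nothing from Section 5.

## 2 Related Work

The closest work is Korkmaz (2026). The theorem, the reference distribution, the use of sample quantiles and the idea of reweighting agents multiplicatively all come from that paper. Quantile fairness is due to Babichenko et al. (2024). Alamdari et al. (2024) brought it to tabular MDPs, where they also find $q^*$ by binary search. Reductions from convex objectives and constraints to scalar reinforcement learning appear in Miryoosefi et al. (2019) and Zahavy et al. (2021).

The ingredients of our loop are known in online learning. The linear update and its analysis through $1+z\ge e^{z-z^2}$ belong to the Prod algorithm of Cesa-Bianchi et al. (2007). Gaillard et al. (2014) center this update so that total weight is conserved. In boosting, Rätsch & Warmuth (2005) avoid searching for the best margin by estimating it from the oracle's answers. Their setting corresponds to targets with all coordinates equal. Our observation is that a total order on the targets is all this idea needs, so it applies directly to a sorted sample.

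Theorem 5.1 adapts the nested convex functions of Nemirovski & Yudin (1983) and the string-guessing argument of Braun et al. (2017). Our part is the embedding into quantile fairness. Theorem 5.2 uses the center-of-gravity method of Levin (1965) and Newman (1965).

## 3 Preliminaries

Let $n\ge2$ and $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the all-ones vector. Inequalities between vectors are coordinatewise. A *chain* is a set of vectors any two of which are comparable. A nonempty compact chain has a largest element, namely the one with the largest coordinate sum.

**Multi-objective Markov Decision Process.** An MOMDP is a finite MDP with reward functions $R_1,\dots,R_n$, normalized to take values in $[0,1]$. Let $J_i(\pi)\in[0,1]$ be the normalized discounted return, or the average return, of agent $i$. Write $J=(J_1,\dots,J_n)$. A *mixed policy* $\mu$ is a distribution over policies, with $J(\mu)=\mathbb E_{\pi\sim\mu}J(\pi)$.

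The set $P$ of return vectors of mixed policies is a polytope, because every scalar reward has an optimal deterministic stationary policy (Puterman, 1994). A vector $v$ is *attainable* if $v\le x$ for some $x\in P$.

**The oracle.** An oracle call takes nonzero weights $w\ge0$ and optimizes the reward $\sum_iw_iR_i$. It returns a policy $\pi$ maximizing $\langle w,J(\pi)\rangle$. As in Korkmaz (2026), we can evaluate $J(\pi)$ for the returned policy.

**Quantile fairness.** Let $\pi_i^*$ be the oracle's optimal policy for $R_i$, and let $\mathcal K^*=\operatorname{conv}\{J(\pi_i^*):i\in[n]\}$. Let $X$ be uniform on $\mathcal K^*$ with respect to volume in its affine hull. Thus $X$ is the return vector under the optimal occupancy distribution of Korkmaz (2026). For $q\le1$, define

$$F_i(s)=\Pr[X_i\le s],\qquad Q_i(q)=\min\{s\in[0,1]:F_i(s)\ge q\},\qquad Q=(Q_1,\dots,Q_n).$$

**Definition 3.1.** A mixed policy $\mu$ is *$q$-quantile fair* if $J(\mu)\ge Q(q)$, or equivalently if $F_i(J_i(\mu))\ge q$ for all $i$. It is *$q$-quantile fair up to $\epsilon$* if $J(\mu)\ge Q(q)-\epsilon\mathbf 1$.

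The best level is $q^*=\max_{x\in P}\min_iF_i(x_i)$. The maximum exists because each $F_i$ is upper semicontinuous. In particular, $Q(q^*)$ is attainable.

## 4 A Single-Loop Algorithm for Max-Quantile Fair Reinforcement Learning

Fix a return tolerance $\epsilon$, a quantile tolerance $\alpha$ and a failure probability $\delta$, all in $(0,1)$. Only $\epsilon$ affects the number of oracle calls.

### 4.1 Sampling and Sorting

**Algorithm 1** Building the targets

1. Compute $\pi_1^*,\dots,\pi_n^*$ with $n$ oracle calls.
2. Draw $S=\lceil2\alpha^{-2}\ln(4n/\delta)\rceil$ independent points of $\mathcal K^*$, each within total variation distance $\delta/(2S)$ of uniform.
3. Let $u^k_i$ be the $k$-th smallest of their $i$-th coordinates.
4. **Return** the chain $V=\{0,u^1,\dots,u^S\}$.

Step 2 makes no oracle calls. Any sampler may be used, including those of Korkmaz (2026). Section E describes a standard polynomial-time one.

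**Lemma 4.1.** *With probability at least $1-\delta$, some $v\in V$ satisfies $Q(q^*-\alpha)\le v\le Q(q^*)$.*

### 4.2 Computing the Policy

The next algorithm never needs to know which target Lemma 4.1 provides.

**Algorithm 2** Meeting every attainable target

1. **Input:** a compact chain $V\subseteq[0,1]^n$ containing $0$.
2. Set $w^1=\mathbf 1$, $\eta=\epsilon/2$ and $T=\lceil4\epsilon^{-2}\ln n\rceil$.
3. **For** $t=1,\dots,T$:
   - Call the oracle with $w^t$ to get $\pi_t$, and put $x^t=J(\pi_t)$.
   - Let $v^t$ be the largest $v\in V$ with $\langle w^t,v\rangle\le\langle w^t,x^t\rangle$.
   - Set $w_i^{t+1}=w_i^t\,\bigl(1+\eta(v_i^t-x_i^t)\bigr)$ for each $i$.
4. **Return** the uniform mixture $\mu$ of $\pi_1,\dots,\pi_T$.

**Lemma 4.2.** *The output of Algorithm 2 satisfies $J(\mu)\ge v-\epsilon\mathbf 1$ for every attainable $v\in V$.*

**Theorem 4.3.** *For every MOMDP, Algorithm 1 followed by Algorithm 2 makes $n+\lceil4\epsilon^{-2}\ln n\rceil$ oracle calls. With probability at least $1-\delta$, its output is $(q^*-\alpha)$-quantile fair up to $\epsilon$. If exact quantiles replace the samples, the same number of calls always yields a mixed policy that is $q^*$-quantile fair up to $\epsilon$.*

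Section A proves both lemmas and the theorem. The same loop also optimizes total welfare.

**Corollary 4.4.** *Given an attainable $b\in[0,1]^n$, let $U(b)=\max\{\sum_ix_i:x\in P,\ x\ge b\}$. With $1+\lceil4\epsilon^{-2}\ln(n+1)\rceil$ oracle calls one can find a mixed policy $\nu$ with*

$$J(\nu)\ge b-2\epsilon\mathbf 1\qquad\text{and}\qquad\sum_iJ_i(\nu)\ge(1-\epsilon)\,U(b).$$

Section B gives the proof. To recover what is proved for Theorem 6.3 of Korkmaz (2026), let $b$ be the estimated $q$-quantiles and halve $\epsilon$. Then $J(\nu)\ge b-\epsilon\mathbf 1$, and the welfare is at least $U-\epsilon$ for every feasible welfare target $U\in[0,1]$.

The corollary also replaces the second binary search. Let $\mu$ be the output in Theorem 4.3, and let $\hat v$ be the largest target with $J(\mu)\ge\hat v-\epsilon\mathbf 1$. Take $b_i=\max(\hat v_i-\epsilon,0)$, which $\mu$ attains. Then $\nu$ keeps the fairness guarantee with tolerance $3\epsilon$. Its welfare is at least $1-\epsilon$ times that of any policy meeting $\hat v$.

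## 5 Fairness Without a Return Tolerance

A small loss in return can be a large loss in rank. If $\mathcal K^*$ is the standard simplex, then $F_i(s)=1-(1-s)^{n-1}$, which changes by a constant over an interval of length $1/n$. It is therefore a stronger demand that the output be $(q^*-\epsilon)$-quantile fair with no return tolerance.

Call an algorithm *black-box* if it learns about the MOMDP only through the oracle calls of Section 3, and outputs a mixture of the policies they return. Our algorithm and that of Korkmaz (2026) are both black-box.

**Theorem 5.1.** *Let $n$ be a sufficiently large power of two. Suppose a randomized black-box algorithm outputs a $(q^*-\frac1{20})$-quantile fair policy with probability at least $2/3$ on every $n$-agent MOMDP. Then it makes $\Omega(n\log n)$ oracle calls in the worst case. This holds even when $\mathcal K^*$ is a regular simplex.*

Our rule for choosing $v^t$ matches this bound when paired with a different rule for choosing $w^t$.

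**Theorem 5.2.** *If no $X_i$ is constant, a deterministic black-box algorithm finds a $(q^*-\epsilon)$-quantile fair mixed policy with $O(n\log(n/\epsilon))$ oracle calls.*

Sections C and D give the proofs. Section D also shows that the hypothesis of Theorem 5.2 cannot be dropped.

## 6 Discussion and Future Work

The oracle efficiency of max-quantile fairness rests on one property of quantiles: they form a chain. Lemmas 4.1 and 4.2 use nothing about the shape of $\mathcal K^*$, so they apply to any reference distribution that can be sampled.

The results of Section 5 have two limitations. Theorem 5.1 does not cover algorithms with other kinds of access to the MDP. Theorem 5.2 counts oracle calls only, since it uses exact centroids and quantiles.

## References

P. A. Alamdari, S. Ebadian, and A. D. Procaccia. Policy aggregation. *NeurIPS*, 2024. arXiv:2411.03651.

Y. Babichenko, M. Feldman, R. Holzman, and V. V. Narayan. Fair division via quantile shares. *STOC*, 2024.

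G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017. arXiv:1407.5144.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014. arXiv:1402.2044.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

E. Korkmaz. Fair reinforcement learning for just AI. *ICLR*, 2026.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

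L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 2006.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 1965.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A Proof of Theorem 4.3

We use Hoeffding's (1963) inequality: the mean of $S$ independent $[0,1]$-valued variables deviates from its expectation by at least $a$ in a given direction with probability at most $e^{-2Sa^2}$.

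*Proof of Lemma 4.1.* If $q^*\le\alpha$, take $v=0$. Otherwise let $k=\lceil(q^*-\alpha/2)S\rceil$. At a cost of $\delta/2$ in probability, assume the samples are exactly uniform. By the definition of $Q_i$,

$$\Pr[X_i\le Q_i(q^*)]\ge q^*,\qquad\Pr[X_i<Q_i(q^*-\alpha)]\le q^*-\alpha.$$

So, except with probability $2ne^{-S\alpha^2/2}\le\delta/2$, each coordinate $i$ has at least $k$ samples at or below $Q_i(q^*)$ and fewer than $k$ samples below $Q_i(q^*-\alpha)$. Take $v=u^k$. $\square$

*Proof of Lemma 4.2.* The weights stay positive. Their sum changes in round $t$ by $\eta\langle w^t,v^t-x^t\rangle\le0$, so it never exceeds $n$.

Let $v\in V$ be attainable. Optimality of $\pi_t$ gives $\langle w^t,v\rangle\le\langle w^t,x^t\rangle$, and hence

$$v\le v^t\quad\text{for every }t.\tag{1}$$

Using (1) and the inequality $1+z\ge e^{z-z^2}$ for $|z|\le\frac12$,

$$n\;\ge\;w_i^{T+1}\;\ge\;\prod_{t=1}^T\bigl(1+\eta(v_i-x_i^t)\bigr)\;\ge\;\exp\bigl(\eta T(v_i-J_i(\mu))-\eta^2T\bigr).$$

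Therefore $v_i-J_i(\mu)\le\eta+\frac{\ln n}{\eta T}\le\epsilon$. $\square$

*Proof of Theorem 4.3.* The target $v$ of Lemma 4.1 is attainable because $Q(q^*)$ is. Lemma 4.2 gives $J(\mu)\ge v-\epsilon\mathbf 1\ge Q(q^*-\alpha)-\epsilon\mathbf 1$.

For exact quantiles, let $V$ be the closure of $\{Q(q):0\le q\le1\}$. This is a compact chain containing $0$, and the first $n$ calls determine it. Apply Lemma 4.2 to $v=Q(q^*)$. $\square$

## B Proof of Corollary 4.4

*Proof.* Call the oracle with weights $\mathbf 1$ to get a policy $\pi_0$ of maximum total welfare $W$. If $W=0$, return $\pi_0$.

Otherwise add an agent with reward $W^{-1}\sum_iR_i$. Its returns lie in $[0,1]$, which is all Lemma 4.2 uses. Each oracle call for the enlarged problem is one call for the original problem. Run Algorithm 2 on the chain $\{0\}\cup\{(b,s):0\le s\le1\}$. The target $(b,U(b)/W)$ is attainable, so

$$J(\mu)\ge b-\epsilon\mathbf 1,\qquad\sum_{i\le n}J_i(\mu)\ge U(b)-\epsilon W.$$

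Return $\nu=(1-\epsilon)\mu+\epsilon\pi_0$. Each agent loses at most another $\epsilon$. The welfare is at least $(1-\epsilon)(U(b)-\epsilon W)+\epsilon W\ge(1-\epsilon)U(b)$. $\square$

## C Proof of Theorem 5.1

*Proof.* We build a random one-state MOMDP and identify each action with its return vector. For convenience the returns lie in $[-1,1]$. The map $s\mapsto(s+1)/2$ restores the normalization without changing optimal actions or quantile fairness.

**The instance.** Let $\mathbf 1,h_1,\dots,h_{n-1}\in\{\pm1\}^n$ be the mutually orthogonal rows of a Sylvester–Hadamard matrix. Put $\lambda=n^{3/4}$ and $L=\lfloor\log_{16}(n^{1/4}/2)\rfloor$. Draw independent uniform signs $\sigma_{j\ell}$ for $j\in[n-1]$ and $\ell\in[L]$, and define

$$\theta_{j\ell}=\sum_{r<\ell}\sigma_{jr}4^{-r},\qquad g_{j\ell}=\tfrac13 16^{-\ell}\,\mathbf 1+4^{-\ell}\sigma_{j\ell}\,(\theta_{j\ell}\mathbf 1-\lambda h_j).$$

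The actions are the unit vectors $e_1,\dots,e_n$, together with

$$c=\frac3n\mathbf 1\qquad\text{and}\qquad y_{j\ell}=c+\frac{3\cdot16^L}{n}\,g_{j\ell}.$$

The oracle returns the first optimal action in this list, with the $y_{j\ell}$ in lexicographic order.

For large $n$ we have $\|g_{j\ell}\|_\infty\le\lambda/3$, so $\|y_{j\ell}\|_\infty\le3/n+1/2<1$. Thus $e_i$ is the unique optimum of agent $i$. It follows that $\mathcal K^*$ is the standard simplex and $F_i(s)=1-(1-s)^{n-1}$ on $[0,1]$. The action $c$ shows that $q^*\ge1-e^{-3}-o(1)$.

**A fair output must use $c$.** Let $\theta_j^*=\sum_{r\le L}\sigma_{jr}4^{-r}$ and

$$w^*=\frac1n\Bigl(\mathbf 1+\lambda^{-1}\sum_j\theta_j^*h_j\Bigr).$$

Then $\langle w^*,\mathbf 1\rangle=1$ and $\lambda\langle w^*,h_j\rangle=\theta^*_j$. The $\theta_j^*$ are independent, centered and bounded by $1$. By Hoeffding's inequality, $w^*\in[0,2/n]^n$ except with probability $2ne^{-\lambda^2/(2n)}=o(1)$.

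Suppose this event holds. Since $\sigma_{j\ell}(\theta_j^*-\theta_{j\ell})\ge\frac23 4^{-\ell}$, we have $\langle w^*,g_{j\ell}\rangle\le-\frac13 16^{-L}$. Hence every action other than $c$ has inner product at most $2/n$ with the probability vector $w^*$. A mixture omitting $c$ therefore gives some agent a return of at most $2/n$, and so a quantile of at most $1-e^{-2}+o(1)$. As $e^{-2}-e^{-3}>\frac1{20}$, such a mixture fails.

**Finding $c$ takes many calls.** Consider a query $w$, scaled to have sum one, and put

$$B_{j\ell}=\tfrac13 16^{-\ell}+4^{-\ell}\bigl|\theta_{j\ell}-\lambda\langle w,h_j\rangle\bigr|>0.$$

These numbers have three properties.

1. Given $w$, the value $B_{j\ell}$ depends only on the signs $\sigma_{jr}$ with $r<\ell$.
2. We have $\langle w,g_{j\ell}\rangle\le B_{j\ell}$, with equality for at least one value of $\sigma_{j\ell}$.
3. We have $B_{j,\ell+1}<B_{j\ell}$, since $|\theta_{j,\ell+1}-\theta_{j\ell}|=4^{-\ell}$ and $\frac1{48}+\frac14<\frac13$.

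We expose the signs gradually, keeping a prefix of each row $j$ exposed. To process $w$, consider the first unexposed position of each unfinished row. Expose the one with the largest $B_{j\ell}$, breaking ties toward smaller $j$. Repeat until the newly exposed position satisfies $\langle w,g_{j\ell}\rangle=B_{j\ell}$, or no signs remain.

If we stop with equality at $(j,\ell)$, the oracle prefers $y_{j\ell}$ to $c$. By properties 2 and 3 and the tie rule, it also prefers $y_{j\ell}$ to every action whose sign is unexposed. So the answer and its return vector are always determined by the exposed signs, and the other signs remain independent and uniform. Moreover, $c$ can be returned only after all $(n-1)L$ signs are exposed.

Each exposure ends the current query with conditional probability at least $1/2$. Thus $N$ calls expose at most $2N$ signs in expectation. By Markov's inequality, an algorithm making at most $N$ calls succeeds with probability at most

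$$\frac{2N}{(n-1)L}+o(1).$$

Success probability $2/3$ forces $N=\Omega(n\log n)$. $\square$

## D Proof of Theorem 5.2

We use Grünbaum's (1960) inequality: a hyperplane through the centroid of a convex body leaves at most a $1-1/e$ fraction of its volume on either side.

*Proof.* After the first $n$ calls, rescale each agent's returns by a positive affine map so that $X_i$ has range $[0,1]$. Define $F_i$ and $Q$ in these coordinates. Then $0$ is attainable, and $P\subseteq(-\infty,1]^n$ by optimality of the $\pi_i^*$.

Let $d=\dim\mathcal K^*$. Suppose a section $\mathcal K^*\cap\{x_i=s\}$ has $(d-1)$-dimensional volume $A$. Let $H$ be the distance between $\{x_i=0\}$ and $\{x_i=1\}$ within the affine hull of $\mathcal K^*$. The cones joining the section to a lowest and a highest point of $\mathcal K^*$ have total volume $AH/d$. So the density of $X_i$ at $s$ is $AH/\operatorname{Vol}(\mathcal K^*)\le d$, and $F_i$ is $n$-Lipschitz. It therefore suffices to meet $v=Q(q^*)$ to within $\beta=\epsilon/n$.

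Let $V$ be the closure of $\{Q(q):0\le q\le1\}$, and let $C_1$ be the probability simplex in $\mathbb R^n$. For $t=1,\dots,T=\lceil en\ln(2/\beta)\rceil$, let $w^t$ be the centroid of $C_t$. Obtain $\pi_t$, $x^t$ and $v^t$ as in Algorithm 2, so that (1) holds, and set

$$C_{t+1}=\{w\in C_t:\langle w-w^t,x^t-v^t\rangle\le0\}.$$

Output the mixture of $\pi_1,\dots,\pi_T$ that maximizes $\min_iF_i(J_i(\cdot))$. This needs no further calls.

Suppose no such mixture has returns at least $v-\beta\mathbf 1$. By separation, some $w^*\in C_1$ satisfies $\langle w^*,x^t-v\rangle<-\beta$ for all $t$. We have $v^t\ge v$ and $x^t-v^t\le\mathbf 1$. So every $w$ in the set $(1-\frac\beta2)w^*+\frac\beta2C_1$ satisfies

$$\langle w,x^t-v^t\rangle<-\beta\bigl(1-\tfrac\beta2\bigr)+\tfrac\beta2\le0\le\langle w^t,x^t-v^t\rangle.$$

This shrunken simplex survives every cut, and the strict inequality shows that every cut is nontrivial. Grünbaum's inequality gives $(\beta/2)^{n-1}\le(1-1/e)^T\le(\beta/2)^n$, a contradiction. $\square$

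**The hypothesis is necessary.** Take $n=3$, one state, and a deterministic black-box algorithm making at most $N$ calls, for any $N$. Start with the actions $(1,0,1)$ and $(0,1,1)$, and put $s_t=\frac34+2^{-t-2}$. If the $t$-th query has $w_1+w_2>0$, add the action $(s_t,s_t,1-\tau_t)$, where $\tau_t\in(0,1)$ satisfies $w_3\tau_t<(w_1+w_2)(s_t-s_{t+1})$. Answer each query with a best action created so far. At the end, add $(\frac34,\frac34,1)$.

All answers remain optimal in the final instance. There $\mathcal K^*$ is the segment joining the first two actions, $X_3\equiv1$ and $q^*\ge\frac34$. A mixture of the answers has quantile $0$ for agent 3 unless it uses only the first two actions. In that case it is at most $\frac12$-quantile fair.

## E Additional Details on Sampling from $\mathcal K^*$

This section concerns running time only. Write $a_j=J(\pi_j^*)$. If the $a_j$ are affinely independent, combining them with normalized independent $\mathrm{Exp}(1)$ coefficients gives an exactly uniform point (Devroye, 1986).

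In general we use a result of Lovász & Vempala (2006). Suppose a convex body in $\mathbb R^d$ lies between the balls of radii $r$ and $R$ about the origin. Then hit-and-run started at the origin is within total variation distance $\tau$ of uniform after $\operatorname{poly}(d,R/r,\log(1/\tau))$ steps.

If $\mathcal K^*$ is a point, there is nothing to sample. Otherwise choose affine coordinates on its affine hull in which $\sum_ja_j=0$ and $\sum_ja_ja_j^\top=I$. Then $\|a_j\|_2\le1$, and every $z$ with $\|z\|_2\le1/n$ is the convex combination $\sum_j(\frac1n+\langle z,a_j\rangle)a_j$. Hence we may take $R/r=n$. Each step finds a chord by solving two linear programs with $O(n)$ variables and constraints.

Apart from oracle calls, Algorithms 1 and 2 therefore use $\operatorname{poly}(n,1/\epsilon,1/\alpha,\log(1/\delta))$ arithmetic operations and such linear programs, regardless of the numbers of states and actions.
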